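\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bfm}{\boldsymbol{m}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\yB}{y_q^{\mathrm{Bayes}}}
\newcommand{\nm}[1]{\|#1\|_\mu}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\mu}

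\title{A Short Proof that Multi-layer Cross-attention is Optimal for\\ Multi-modal In-context Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barnfield, Sen and Sur proved that a deep linear cross-attention model, trained by gradient flow, learns the Bayes-optimal predictor in-context on multi-modal data from a latent factor model. The difficult case is their two-parameter model, whose loss is non-convex. Their proof estimates a profiled loss uniformly near the boundary of the stable region and computes the large-depth limit of its logarithmic derivative. We give a short, self-contained proof of the full theorem that needs neither step. It rests on an exact inequality, valid at every depth: a stationary point in the stable region does at least as well as the one-parameter network with the same step size, even after the last layer of that network is retuned freely. Tuning this layer to remove the slowest end of the spectrum shows that stationary points can accumulate in the stable region only at the minimax step size.
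\end{abstract}

\section{Introduction}

A model performs in-context learning (ICL) when it infers a prediction rule from the examples in its prompt while its weights stay fixed \citep{brown}. \citet{bss} study ICL on multi-modal data, where the covariance spectrum changes from prompt to prompt. Their main results, Theorems~6.2 and~6.3, concern a stack of $T$ linear cross-attention (CA) layers with one or two trainable scalars. Gradient flow on the population loss converges, and as $T\to\infty$ the trained weights approach an explicit limit and the prediction becomes Bayes optimal.

This note reproves both theorems, with no added hypothesis. It makes three simplifications.

\begin{itemize}
\item We locate the stationary points of the two-parameter loss with one algebraic identity and the Cauchy--Schwarz inequality (Lemma~\ref{lem:stationary}). No derivative has to be estimated.

\item We confine gradient flow by evaluating the loss on two fixed lines, which a continuous trajectory cannot cross (Appendix~\ref{app:flow}). The boundary of the stable region plays no role.

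\item We write the prediction error as its one-parameter counterpart plus an almost constant offset. A single bound on the offset, \eqref{eq:offset}, gives the lower bound on the loss, the boundedness of the trajectory, the asymptotic equality of the two weights up to sign, and Bayes optimality.
\end{itemize}

The technical challenge is that gradient flow on a non-convex loss is only known to reach a stationary point. Such a point cannot be compared with arbitrary competitors, as a minimizer can. Our observation is that it can still be compared with a certain line of competitors \emph{outside} the weight-tied model, and that this line suffices to determine the limit. Section~\ref{sec:main} states the theorems and outlines the argument, and the appendices contain the complete proofs.

\section{Prior work}\label{sec:prior}

The data model, the architecture and the theorems are due to \citet{bss}, whose proof is the only earlier one we know. We keep their reduction to a scalar loss, their use of a loss barrier to confine the flow, and their insight that one endpoint of the spectrum dominates at large depth, which is an instance of Laplace's method. In particular, Lemmas~\ref{lem:lower} and~\ref{lem:endpoint} are pared-down, sequential counterparts of their Lemma~G.8. Everything we need from that paper is proved again here.

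Gradient flow for linear attention was analyzed by \citet{zhang} for one layer, and by \citet{gatmiry} and \citet{bordelon} for looped models. The one-parameter model below performs Richardson iteration, and its limiting weight is the classical optimal step for that method \citep[Chapter~4]{saad}. \citet{wang} showed that the loss of unrolled gradient descent on a quadratic is strictly convex in the step size, which is the fact behind convergence in the one-parameter case.

Two familiar ideas lie behind Lemma~\ref{lem:stationary}. The first is that the best tied step remains stationary when the layers are untied; see \citet[Proposition~5.2]{chen}, and \citet{bordelon} for the corresponding dynamics. The second comes from Krylov methods, where orthogonality of a residual allows comparison with a test polynomial, and a root of that polynomial is placed at an extreme eigenvalue \citep[see][Chapters~5 and~6]{saad}. Our contribution is to use these ideas on the non-convex two-parameter loss.

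\section{Problem setup}\label{sec:data}

A task consists of a random vector $\bfm\in\rr^d$, which stacks the loadings of the modalities, and an independent scalar $\zeta$ of mean $0$ and variance $1$. The context examples $i=1,2,\dots$ and the query $i=q$ are
\[
\bx_i=u_i\bfm+\bg_i,\qquad y_i=\zeta u_i,
\]
where the $u_i\sim\mathcal N(0,1)$ and $\bg_i\sim\mathcal N(\bzero,\bI_d)$ are independent of each other and of the task. Given the task, $\bx_i$ has covariance $\bSig=\bI+\bfm\bfm^\top$, and
\[
\bSig\bfm=Z\bfm,\qquad Z:=1+\|\bfm\|^2 .
\]
Gaussian conditioning gives the Bayes-optimal prediction
\[
\yB:=\ee[y_q\mid\bfm,\zeta,\bx_q]=\zeta\bfm^\top\bSig^{-1}\bx_q=\zeta\bfm^\top\bx_q/Z .
\]
At context length $L$, the model sees $\bX=[\bx_1,\dots,\bx_L]$, $\by=(y_1,\dots,y_L)^\top$ and $\bx_q$.

\section{A multi-layer CA model}\label{sec:model}

\paragraph{Two-parameter model.} Each layer re-injects the data with weight $\alpha\in\rr$ and attends to it with weight $\beta\in\rr$:
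\begin{equation}\label{eq:recurrence}
\bF_0=\bzero,\qquad \bF_k=\bF_{k-1}+\alpha\bX+\frac{\beta}{L}\bX\bX^\top\bF_{k-1},\qquad k=1,\dots,T.
\end{equation}
The readout is the linear self-attention layer $\bE+\bW^{PV}\bE\bE^\top\bW^{KQ}\bE/L$, with input and frozen weights
\[
\bE=\begin{bmatrix}\bF_T&\bx_q\\ \by^\top&0\end{bmatrix},\qquad
\bW^{PV}=\operatorname{diag}(0,\dots,0,1),\qquad \bW^{KQ}=\operatorname{diag}(1,\dots,1,0).
\]
Its bottom-right entry is the prediction
\begin{equation}\label{eq:readout}
\hat y_q=\by^\top\bF_T^\top\bx_q/L .
\end{equation}

\paragraph{One-parameter model.} This is the same model under the constraint $\beta=-\alpha$.

\section{Training setup and main results}\label{sec:main}

\textbf{Training setup.} The loss at depth $T$ is
\[
\ell_T(\alpha,\beta):=\lim_{L\to\infty}\ee[(y_q-\hat y_q)^2],\qquad \ell_T(\alpha):=\ell_T(\alpha,-\alpha).
\]
Lemma~\ref{lem:reduction} shows that the limit exists and is a polynomial in the weights. Training follows the gradient flow $\dot\theta_t=-\nabla\ell_T(\theta_t)$, with $\theta=\alpha$ or $\theta=(\alpha,\beta)$. The trained model is then evaluated on a fresh prompt.

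\medskip\noindent
\textbf{Main results.} The following hypothesis is implied by Assumption~6.1 of \citet{bss}. It allows $\|\bfm\|$ to have atoms.

\begin{assumption}[Support of $\|\bfm\|$]\label{ass}
Almost surely $\bfm\ne\bzero$. The essential infimum $\underline m$ and the essential supremum $\overline m$ of $\|\bfm\|^2$ satisfy $\underline m<\overline m<\infty$.
\end{assumption}

Throughout, we write
\[
a:=1+\underline m,\qquad b:=1+\overline m,\qquad \alpha^\ast:=\frac{2}{a+b}=\frac{2}{2+\underline m+\overline m}.
\]

\begin{theorem}[One-parameter model; Theorem~6.2 of \citealp{bss}]\label{thm:one}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item At every depth $T\ge1$ and from every initial point, gradient flow on $\ell_T(\alpha)$ converges to a limit $\alpha_T^\ast$.
\item As $T\to\infty$, $\alpha_T^\ast\to\alpha^\ast$. The trained models satisfy $\lim_{T\to\infty}\lim_{L\to\infty}\hat y_q=\yB$ almost surely.
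\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:one}, uses convexity. The next result is the harder one.

\begin{theorem}[Two-parameter model; Theorem~6.3 of \citealp{bss}]\label{thm:two}
Under Assumption~\ref{ass}, fix $\beta_0\in(-2/b,0)$. At depth $T$, start gradient flow on $\ell_T(\alpha,\beta)$ from $(\alpha_0,\beta_0)$, where $\alpha_0$ minimizes $\ell_T(\cdot,\beta_0)$ or, more generally, satisfies
\begin{equation}\label{eq:init}
\ell_T(\alpha_0,\beta_0)\le\ell_T(-\beta_0,\beta_0).
\end{equation}
\begin{enumerate}
\item For all sufficiently large $T$, the flow exists for all time and converges to a limit $(\alpha_T^\ast,\beta_T^\ast)$.
\item As $T\to\infty$, $(\alpha_T^\ast,\beta_T^\ast)\to(\alpha^\ast,-\alpha^\ast)$. The trained models satisfy $\lim_{T\to\infty}\lim_{L\to\infty}\hat y_q=\yB$ almost surely.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:two}. The original statement takes $\alpha_0$ to be the minimizer. Condition \eqref{eq:init} also admits the choice $\alpha_0=-\beta_0$.

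\medskip\noindent
\textbf{The role of a single layer.} Put $s=-\beta$ and $\gamma=1+\alpha/\beta$. Up to an additive constant, the loss is the squared norm, in a weighted $L^2$ space on $[a,b]$, of
\[
r(z)=(1-sz)^T+\gamma\bigl(1-(1-sz)^T\bigr).
\]
At a stationary point in the stable region $0<s<2/b$, this function is no larger in norm than
\[
(1-sz)^{T-1}(1-\eta z),\qquad\text{for any }\eta\in\rr.
\]
The latter is the error of a network whose first $T-1$ layers have weights $(s,-s)$ and whose last layer has weights $(\eta,-\eta)$. If $s$ stays away from $\alpha^\ast$, then at large depth $(1-sz)^T$ is a spike at a single endpoint $z^\ast$ of $[a,b]$. The almost constant offset can reduce the norm of this spike only by a bounded factor. The choice $\eta=1/z^\ast$ puts a root under the spike and reduces its norm by an unbounded factor. Such a point therefore cannot be stationary.

\section{Discussion}

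The table compares the two proofs of Theorem~\ref{thm:two}. Numbers in the middle column refer to \citet{bss}.

\begin{center}\small
\begin{tabular}{@{}p{0.19\textwidth}p{0.43\textwidth}p{0.30\textwidth}@{}}
\toprule
Step & Original proof & This proof\\
\midrule
Bounding $\alpha$ & Global lower bound on the curvature in $\alpha$ (G.2, G.3) & Offset bound \eqref{eq:offset}\\[2pt]
Confining $\beta$ & Separate uniform variance estimates near $0$ and $-2/b$ (G.4--G.6) & Lemmas~\ref{lem:lower} and~\ref{lem:endpoint} at two fixed values of $\beta$\\[2pt]
Convergence & \L{}ojasiewicz inequality (G.7) & Finitely many stationary points\\[2pt]
Limit of $\beta_T^\ast$ & Uniform localization, then uniform asymptotics of a logarithmic derivative (G.8, G.9) & Lemmas~\ref{lem:stationary} and~\ref{lem:endpoint}\\[2pt]
Limit of $\alpha_T^\ast$ and of the prediction & Asymptotics of the profiled minimizer (G.10) & Offset bound \eqref{eq:offset}\\
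\bottomrule
\end{tabular}
\end{center}

After Lemma~\ref{lem:reduction}, the data enter the loss only through a measure on $[a,b]$ whose support contains both endpoints. The optimization argument therefore applies to any task distribution with a loss of that form. As in the original theorems, the context length tends to infinity before the depth does. We do not revisit the separate result of \citet{bss} on the failure of single-layer attention.

\begin{thebibliography}{9}

\bibitem[Barnfield et~al.(2026)]{bss}
N.~Barnfield, S.~Sen and P.~Sur.
Multi-layer cross-attention is provably optimal for multi-modal in-context learning.
arXiv:2602.04872, 2026. Numbering follows the revised version, in which the two-parameter theorem has no hypothesis on limit points.

\bibitem[Bordelon et~al.(2026)]{bordelon}
B.~Bordelon, M.~Letey and C.~Pehlevan.
Theory of scaling laws for in-context regression: Depth, width, context and time.
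In \emph{ICLR}, 2026. arXiv:2510.01098.

\bibitem[Brown et~al.(2020)]{brown}
T.~Brown et~al.
Language models are few-shot learners.
In \emph{NeurIPS}, 2020.

\bibitem[Chen et~al.(2026)]{chen}
X.~Chen, H.~Chen, Y.~Xia and Y.~Dong.
Loop connections: Improving in-context learning with layer-wise memory.
arXiv:2612.48093, 2026.

\bibitem[Gatmiry et~al.(2024)]{gatmiry}
K.~Gatmiry, N.~Saunshi, S.~Reddi, S.~Jegelka and S.~Kumar.
Can looped transformers learn to implement multi-step gradient descent for in-context learning?
In \emph{ICML}, 2024.

\bibitem[Saad(2003)]{saad}
Y.~Saad.
\emph{Iterative Methods for Sparse Linear Systems}. Second edition, SIAM, 2003.

\bibitem[Teschl(2012)]{teschl}
G.~Teschl.
\emph{Ordinary Differential Equations and Dynamical Systems}. American Mathematical Society, 2012.

\bibitem[Wang et~al.(2021)]{wang}
X.~Wang, S.~Yuan, C.~Wu and R.~Ge.
Guarantees for tuning the step size using a learning-to-learn approach.
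In \emph{ICML}, 2021. arXiv:2006.16495.

\bibitem[Zhang et~al.(2024)]{zhang}
R.~Zhang, S.~Frei and P.~Bartlett.
Trained transformers learn linear models in-context.
\emph{Journal of Machine Learning Research}, 25, 2024.

\end{thebibliography}

\appendix

\section{CA algebra and preliminaries}\label{app:prelim}

We use the following textbook facts about the gradient flow of a smooth function on $\rr^n$ \citep[Chapters~2 and~6]{teschl}. The function is non-increasing along the flow. A forward trajectory that stays bounded exists for all time, and its set of accumulation points as $t\to\infty$ is nonempty, connected, and consists of stationary points (LaSalle's principle).

\subsection{Solving the CA recurrence}

Define a measure on $[a,b]$ by
\[
\mu(A):=\ee\Bigl[\frac{Z-1}{Z}\,\mathbf 1_{\{Z\in A\}}\Bigr],
\]
and let $\ip{\cdot}{\cdot}$ and $\nm{\cdot}$ be the inner product and norm of $L^2(\mu)$. The total mass is at most $1$, so $\nm{h}\le\sup_{[a,b]}|h|$. Since $Z>1$ almost surely, every neighborhood of $a$ or of $b$ has positive mass. Neighborhoods are always taken within $[a,b]$.

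\begin{lemma}[Scalar form of the model]\label{lem:reduction}
Fix $T\ge1$ and $\alpha,\beta\in\rr$. Let $P(z):=\alpha\sum_{k=0}^{T-1}(1+\beta z)^k$, and define the residual $r(z):=1-zP(z)$. Then
\[
\lim_{L\to\infty}\hat y_q=(1-r(Z))\,\yB\quad\text{almost surely},
\qquad
\ell_T(\alpha,\beta)=\ee[1/Z]+\nm{r}^2 .
\]
\end{lemma}

\begin{proof}
Let $\widehat\bSig=\bX\bX^\top/L$. Induction in \eqref{eq:recurrence} gives $\bF_T=P(\widehat\bSig)\bX$. By \eqref{eq:readout} and the strong law of large numbers, applied conditionally on the task, $\hat y_q=\zeta H_L$ with
\[
H_L:=\Bigl(\frac1L\sum_{i=1}^Lu_i\bx_i\Bigr)^{\!\top}P(\widehat\bSig)\bx_q
\longrightarrow\bfm^\top P(\bSig)\bx_q=P(Z)\,\bfm^\top\bx_q
\quad\text{almost surely}.
\]
This proves the first claim. Next, $H_L$ is a fixed polynomial in the entries of $\bx_q$ and of two empirical averages. As $\bfm$ is bounded, Minkowski's inequality bounds each moment of these entries uniformly in $L$. Hence $\sup_L\ee[(u_q-H_L)^4]<\infty$, so $(u_q-H_L)^2$ is uniformly integrable. Since $\zeta$ is independent of $u_q-H_L$ and $\ee[\zeta^2]=1$,
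\begin{align*}
\ell_T(\alpha,\beta)=\ee\bigl[(u_q-P(Z)\bfm^\top\bx_q)^2\bigr]
&=\ee\bigl[1-2(Z-1)P(Z)+Z(Z-1)P(Z)^2\bigr]\\
&=\ee\Bigl[\frac1Z+\frac{Z-1}{Z}\,r(Z)^2\Bigr].\qedhere
\end{align*}
\end{proof}

There are countably many depths, so the first claim holds for all the trained models on one event of probability one. To prove Bayes optimality it thus suffices to show that their residuals tend to $0$ on $[a,b]$.

\subsection{The contraction factor}

Write $p_s(z):=1-sz$. For $s\ge0$, let
\[
\phi(s):=\max_{z\in[a,b]}|p_s(z)|=\max\{1-sa,\ sb-1\}.
\]
The function $\phi$ is positive, its unique minimizer is $\alpha^\ast$, and $\phi(s)<1$ exactly when $0<s<2/b$. For $s>0$ with $s\ne\alpha^\ast$, the maximum of $|p_s|$ on $[a,b]$ is attained at just one point, which is $a$ if $s<\alpha^\ast$ and $b$ if $s>\alpha^\ast$.

In Lemmas~\ref{lem:lower} and~\ref{lem:endpoint}, $T$ may tend to infinity along any subsequence of depths. Note that $s_T\to\bar s$ implies $p_{s_T}\to p_{\bar s}$ uniformly on $[a,b]$.

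\begin{lemma}[Lower bound]\label{lem:lower}
If $s_T\to\bar s>0$ and $0<\lambda<\phi(\bar s)$, then $\nm{p_{s_T}^T}/\lambda^T\to\infty$.
\end{lemma}

\begin{proof}
Choose $\lambda'\in(\lambda,\phi(\bar s))$. One of the endpoints has a neighborhood $V$ on which $|p_{s_T}|\ge\lambda'$ for all large $T$. Then $\nm{p_{s_T}^T}\ge\sqrt{\mu(V)}\,(\lambda')^T$, and $\mu(V)>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

When $\beta=-\alpha$, the geometric sum gives $r=p_\alpha^T$, so
\[
\ell_T'(\alpha)=2T\int z(\alpha z-1)^{2T-1}\,\mathrm d\mu(z).
\]
This function is strictly increasing, nonpositive at $1/b$ and nonnegative at $1/a$. Its only zero $\alpha_T^\ast\in[1/b,1/a]$ is therefore the global minimizer of $\ell_T$, and every solution of the scalar equation $\dot\alpha=-\ell_T'(\alpha)$ converges monotonically to it. This proves part~1.

Minimality gives $\nm{p_{\alpha_T^\ast}^T}\le\nm{p_{\alpha^\ast}^T}\le\phi(\alpha^\ast)^T$. By Lemma~\ref{lem:lower}, every accumulation point $\bar s$ of $(\alpha_T^\ast)$ satisfies $\phi(\bar s)\le\phi(\alpha^\ast)$, so $\alpha_T^\ast\to\alpha^\ast$. Since $\phi(\alpha^\ast)<1$, the trained residual satisfies $|r|\le\phi(\alpha_T^\ast)^T\to0$ on $[a,b]$. This proves part~2.\qed

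\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

For $\beta<0$, put $s=-\beta$ and $\gamma=1+\alpha/\beta$, so that $(\alpha,\beta)=((1-\gamma)s,-s)$. This change of variables is a diffeomorphism and hence preserves stationary points. The flow itself is always the gradient flow in $(\alpha,\beta)$. The geometric sum gives $zP(z)=(1-\gamma)(1-p_s(z)^T)$, that is,
\begin{equation}\label{eq:split}
r=p_s^T+\gamma\,(1-p_s^T).
\end{equation}
Suppose that $|p_s|\le\lambda<1$ on a set $A$ of positive mass. Then $(1-\lambda)|\gamma|\le|r|+\lambda^T$ on $A$, and taking $L^2$ norms over $A$ yields the \emph{offset bound}
\begin{equation}\label{eq:offset}
|\gamma|\le\frac{\nm{r}+\lambda^T}{(1-\lambda)\sqrt{\mu(A)}}.
\end{equation}

\begin{lemma}[Retuning one layer]\label{lem:stationary}
Let $T\ge1$. At any stationary point of $\ell_T$ with $0<s<2/b$,
\[
\nm{r}\le\nm{p_s^{T-1}p_\eta}\qquad\text{for every }\eta\in\rr.
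\]
\end{lemma}

\begin{proof}
Differentiating $\nm{r}^2$ in $\gamma$ and in $s$ gives
\[
\ip{r}{1-p_s^T}=0,\qquad(1-\gamma)\ip{r}{zp_s^{T-1}}=0.
\]
If $\gamma=1$ then $r\equiv1$, which contradicts the first equation because $1-p_s^T>0$ on $[a,b]$. So $r$ is orthogonal to both $1-p_s^T$ and $zp_s^{T-1}$. By \eqref{eq:split},
\[
r-p_s^{T-1}p_\eta=\gamma\,(1-p_s^T)+(\eta-s)\,zp_s^{T-1}.
\]
Hence $\nm{r}^2=\ip{r}{p_s^{T-1}p_\eta}$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}[A dominant endpoint]\label{lem:endpoint}
Let $s_T\to\bar s\in(0,2/b)\setminus\{\alpha^\ast\}$, and let $z^\ast\in\{a,b\}$ be the unique maximizer of $|p_{\bar s}|$. Let $\gamma_T\in\rr$ be arbitrary. Write $p=p_{s_T}$, and let $r$ be the residual at $(\gamma_T,s_T)$. Then
\[
\text{\rm(i)}\quad\nm{p^T}=O(\nm{r}),
\qquad\qquad
\text{\rm(ii)}\quad\nm{p^{T-1}p_{1/z^\ast}}=o(\nm{p^T}).
\]
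\end{lemma}

\begin{proof}
For each closed set $A\subset[a,b]$ that omits $z^\ast$, there is $\lambda\in(0,\phi(\bar s))$ such that $|p|\le\lambda$ on $A$ for all large $T$. For this $\lambda$, Lemma~\ref{lem:lower} gives $\lambda^T=o(\nm{p^T})$.

(i) Take $A$ to be the closed half of $[a,b]$ that omits $z^\ast$. It has positive mass. For large $T$ we have $|p|\le1$ on $[a,b]$, so \eqref{eq:split} and \eqref{eq:offset} give
\[
\nm{p^T}\le\nm{r}+2|\gamma_T|=O(\nm{r}+\lambda^T).
\]
The term $\lambda^T$ is absorbed into the left-hand side.

(ii) Fix $\varepsilon>0$. Since $p_{1/z^\ast}$ vanishes at $z^\ast$ and $p_{\bar s}$ does not, $z^\ast$ has an open neighborhood on which $|p_{1/z^\ast}|\le\varepsilon|p|$ for all large $T$. Take $A$ to be its complement. As $|p_{1/z^\ast}(z)|=|z^\ast-z|/z^\ast\le b$ on $[a,b]$,
\[
\nm{p^{T-1}p_{1/z^\ast}}\le\varepsilon\nm{p^T}+b\lambda^{T-1}=(\varepsilon+o(1))\nm{p^T}.\qedhere
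\]
\end{proof}

\subsection{Convergence of gradient flow}\label{app:flow}

Let $s_0=-\beta_0$. Since the loss does not increase, \eqref{eq:init} implies that
\begin{equation}\label{eq:energy}
\nm{r}\le\nm{p_{s_0}^T}\le\phi(s_0)^T
\end{equation}
along the trajectory. Fix $\rho\in(\phi(s_0),1)$, independently of $T$, and set
\[
J:=\{s\ge0:\phi(s)\le\rho\}=\Bigl[\frac{1-\rho}{a},\ \frac{1+\rho}{b}\Bigr]\subset(0,2/b).
\]
This interval contains $s_0$. For $s\in(0,2/b)$, the quadratic $\gamma\mapsto\nm{r}^2$ is strictly convex, with minimum
\[
f_T(s):=\nm{p_s^T}^2-\frac{\ip{p_s^T}{1-p_s^T}^2}{\nm{1-p_s^T}^2}.
\]

Let $\bar s$ be either endpoint of $J$. Then $\phi(\bar s)=\rho>\phi(s_0)$, so $\bar s\ne\alpha^\ast$. Apply Lemmas~\ref{lem:lower} and~\ref{lem:endpoint}(i) with $s_T\equiv\bar s$ and with $\gamma_T$ the minimizing offset. For all large $T$, they give
\begin{equation}\label{eq:wall}
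f_T(\bar s)>\phi(s_0)^{2T}\ge f_T(s_0)\qquad\text{at both endpoints $\bar s$ of $J$}.
\end{equation}
Fix such a $T$. By \eqref{eq:energy} and \eqref{eq:wall}, the coordinate $s$ never reaches an endpoint of $J$, so it stays in $J$. The offset bound with $A=[a,b]$ and $\lambda=\rho$ then shows that, along the whole trajectory,
\begin{equation}\label{eq:trap}
s\in J,\qquad|\gamma|\le C\rho^T,\qquad\text{where }C:=\frac{2}{(1-\rho)\sqrt{\mu([a,b])}}.
\end{equation}
The trajectory is therefore bounded and exists for all time.

At a stationary point with $s\in J$, the offset $\gamma$ is the unique minimizer for that $s$, and the chain rule gives $f_T'(s)=0$. The function $f_T$ is rational, and it is non-constant by \eqref{eq:wall}. So there are only finitely many such points. The accumulation points of the trajectory form a nonempty connected subset of this finite set, and hence the trajectory converges to a stationary point. This proves part~1.

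\subsection{Asymptotic depth behavior}

Let $(\gamma_T,s_T)$ be the limit of the flow at depth $T$. It is stationary and satisfies \eqref{eq:trap}. Suppose that $s_T\to\bar s\in J\setminus\{\alpha^\ast\}$ along a subsequence. In the notation of Lemma~\ref{lem:endpoint}, we apply in turn part~(i), Lemma~\ref{lem:stationary} with $\eta=1/z^\ast$, and part~(ii):
\[
\nm{p^T}=O(\nm{r})=O\bigl(\nm{p^{T-1}p_{1/z^\ast}}\bigr)=o(\nm{p^T}).
\]
This is impossible, since $\nm{p^T}>0$ for large $T$ by Lemma~\ref{lem:lower}. As $J$ is compact, $s_T\to\alpha^\ast$. By \eqref{eq:trap}, $\gamma_T\to0$, so
\[
(\alpha_T^\ast,\beta_T^\ast)=((1-\gamma_T)s_T,\,-s_T)\longrightarrow(\alpha^\ast,-\alpha^\ast).
\]
Finally, \eqref{eq:split} and \eqref{eq:trap} give $|r|\le(1+2C)\rho^T$ on $[a,b]$. By Lemma~\ref{lem:reduction}, almost surely
\[
\Bigl|\lim_{L\to\infty}\hat y_q-\yB\Bigr|\le(1+2C)\,\rho^T\,|\yB|\longrightarrow0\qquad\text{as }T\to\infty.
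\]
This proves part~2.\qed

\end{document}
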